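# Coordinates for Residual-Based Error Bounds: Triangular Forms Lose Exponentially, General Forms Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a neural network solution to a linear ODE can be bounded by choosing first-order coordinates and replacing every coupling by its absolute value. We ask how much this step must lose when the coordinates are chosen as well as possible. For stable scalar equations of order $n$, the best triangular coordinates lose a factor $3^n$ in the worst case, up to factors linear in $n$. This class contains the root-by-root and Jordan bounds in current use. We prove that the exponential loss comes from triangularity. Every such equation has coordinates, with exactly $n$ unknowns, that lose at most $\exp(C\log^{10}n)$, wherever its roots lie. A loss linear in $n$ is unavoidable.

## 1 Introduction

Liu, Huang and Protopapas [2023] bound the error of a physics-informed neural network (PINN) using only its residual and the equation. For constant coefficients they give two constructions. One factors the differential operator, and the other passes to Jordan form. Both then take absolute values, which discards all cancellation.

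The second step is valid in any coordinates, but the resulting bound depends on them. This raises a question: *does every stable equation have coordinates in which taking absolute values is nearly harmless?*

We determine the worst case over all triangular coordinates, and it is exponential in the order. Our main result is that general coordinates reduce it to a quasi-polynomial, uniformly over all stable equations. The good coordinates contain a feedback loop, and the diagonal entries of their matrix are in general not the characteristic roots.

Section 2 fixes notation. Section 3 reviews residual bounds, and Section 4 describes the closest results. Sections 5 and 6 treat triangular and general coordinates. Section 7 gives exact examples. All proofs are in the appendices.

## 2 Symbols and Notations

Let $p$ be a monic complex polynomial of degree $n\ge2$ whose roots $\lambda_1,\dots,\lambda_n$ have negative real parts. Let $v$ solve $p(\mathrm d/\mathrm dt)v=f$, and let $u$ be a network with the same initial data and residual $r$. The error $\eta=u-v$ satisfies $p(\mathrm d/\mathrm dt)\eta=r$ with zero initial data. Absolute values and inequalities of matrices are entrywise.

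### 2.1 FIRST-ORDER FORMS

Put $\mathcal R_p=\{a/p:a\text{ a polynomial},\ \deg a<n\}$. An element $H=a/p$ is the transfer function from $r$ to $a(\mathrm d/\mathrm dt)\eta$. This quantity equals $g*r$, where $g$ is the inverse Laplace transform of $H$. The error itself corresponds to $H=1/p$. We write $\|H\|_\infty=\sup_{y\in\mathbb R}|H(iy)|$.

A *form* of $p$ is a pair $A\in\mathbb C^{n\times n}$, $b\in\mathbb C^n$ such that the entries of $(sI-A)^{-1}b$ are a basis of $\mathcal R_p$. Equivalently,
$$\mathbf x'=A\mathbf x+br$$
is the error equation after an invertible linear change of the variables $(\eta,\dots,\eta^{(n-1)})$. Each $H\in\mathcal R_p$ equals $c_H(sI-A)^{-1}b$ for a unique row $c_H$. The form is *triangular* if $A$ is triangular.

### 2.2 ERROR BOUND AND OVERESTIMATION

Let $\widehat A$ have diagonal entries $\operatorname{Re}A_{jj}$ and off-diagonal entries $|A_{jk}|$. The standard comparison $|e^{tA}|\le e^{t\widehat A}$ gives
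$$|g*r|(t)\le\mathcal B(t):=|c_H|\,\mathbf y(t),\qquad \mathbf y'=\widehat A\mathbf y+|b||r|,\quad \mathbf y(0)=0.\tag1$$
On every time interval,
$$\mathcal B(t)\le\Gamma\max|r|,\qquad \Gamma:=\int_0^\infty|c_H|\,e^{t\widehat A}\,|b|\,\mathrm dt .$$
The smallest constant valid for $|g*r|$ on all intervals is $\|g\|_1$. We call $\Gamma/\|g\|_1$ the *overestimation* of the form. It is known that
$$\|H\|_\infty\le\|g\|_1\le2n\|H\|_\infty\tag2$$
[Boyd and Doyle, 1987]; Appendix A.1 recalls the proof.

**Table 1: Worst-case overestimation over stable equations of order $n$ and $H\in\mathcal R_p$.**

| Form | At least | At most | Reference |
|---|---|---|---|
| Factored, or Jordan | unbounded for $n=2$ | none | Section 7.1 |
| Best triangular | $(3^n-1)/(4n)$ | $2n(3^n-1)$ | Theorem 1 |
| Best general | $n/2$ ($n$ odd) | $\exp(C\log^{10}n)$ | Theorems 2, 3 |

## 3 LITERATURE REVIEW

Hillebrecht and Unger [2022] certify PINN solutions of ODEs from the residual. Huseynov et al. [2026] give upper and lower certificates based on one-sided Lipschitz constants.

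The constant $\|g\|_1$ for $H=1/p$ is also the best Ulam constant of the differential operator. Baias and Popa [2021] and Boutarfass et al. [2026] determine that constant. Bako and Andrieu [2018] identify $|g|*|r|$ as the tightest pointwise bound. They observe that it generally needs an infinite-dimensional system, and they discuss (1) as a cheaper substitute. We study how close this substitute can be made.

## 4 EXISTING WORK

Algorithm 2 of Liu et al. [2023] is (1) for the bidiagonal form
$$\mathbf x_1'=\lambda_1\mathbf x_1+r,\qquad \mathbf x_j'=\lambda_j\mathbf x_j+\mathbf x_{j-1}.$$
For stable equations, their Algorithm 1 returns $\Gamma\max|r|$ for this form. The componentwise bound of their Algorithm 3, applied to the companion matrix, is (1) in a Jordan basis.

In control theory, Kofman et al. [2007] derive componentwise bounds from the Jordan form, and Haimovich and Seron [2010] allow general complex coordinates. Sun et al. [2023] characterize the real matrices that are similar to diagonally dominant ones. Their results show that complex coordinates are necessary in general. Mazenc and Bernard [2011] instead let the coordinates depend on time.

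These works supply coordinates in which a comparison system is stable. To our knowledge, none bounds the overestimation of the best constant coordinates in terms of $n$.

Our proof uses several known ideas.

- The decomposition in Appendix A.2 is a version of the Takenaka–Malmquist expansion.
- Moving roots to a level curve of a Blaschke product follows the rank-one perturbations of Clark [1972].
- Perturbing a matrix to improve its eigenbasis appears in Davies [2007] and Banks et al. [2021]. Here the perturbation must be undone exactly.
- Chains of first-order lags as approximate delays, B-spline refinement and dyadic stopping arguments are classical.

## 5 ERROR BOUND FOR TRIANGULAR FORMS

**Theorem 1.**

(a) Every $p$ has a triangular form with $\Gamma\le2n(3^n-1)\|H\|_\infty$ for all $H\in\mathcal R_p$.

(b) For $p=(s+1)^n$ and $H=\big(\frac{s-1}{s+1}\big)^n-1$, every triangular form has overestimation at least $(3^n-1)/(4n)$.

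(c) For even $n$, $p=(s^2+2s+2)^{n/2}$ and $H=1/p$, every triangular form has overestimation at least $2^{n/2}/(2n)$.

Thus the base $3$ is sharp. By (c), an exponential loss occurs even when only the error itself is to be bounded. Reordering roots, rescaling variables or passing to a Schur basis cannot remove it.

## 6 ERROR BOUND FOR GENERAL FORMS

### 6.1 UPPER AND LOWER BOUNDS

**Theorem 2.** There is an absolute constant $C$ such that every $p$ has a form satisfying
$$\Gamma\le\exp(C\log^{10}n)\,\|H\|_\infty\qquad\text{for all }H\in\mathcal R_p .$$
In particular, its overestimation is at most $\exp(C\log^{10}n)$.

One form serves the error, its first $n-1$ derivatives and all their linear combinations. No assumption is made on the separation, multiplicity, size or damping of the roots.

**Theorem 3.** For every odd $n\ge3$ there are real $p$ and $H\in\mathcal R_p$ for which every form has overestimation at least $n/2$.

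### 6.2 CONSTRUCTION OF THE FORM

The difficult case is a dense cluster of roots. We replace its polynomial $p$ by a polynomial $q$ of the same degree, with $p/q$ very close to $1$ on the imaginary axis. Most roots of $q$ have well-behaved residues. Feedback through $\Lambda=1-p/q$ restores $p$ exactly.

In the eigenbasis of $q$, taking absolute values can make this loop unstable. We therefore prescribe some roots of $q$ and use them to build a network of delays. The signal reaches the remaining modes through very small couplings, and the loop survives taking absolute values.

> **Algorithm 1: Error Bound in Feedback Coordinates**
>
> **Input:** $p$, $H\in\mathcal R_p$, residual $r$. **Output:** $\mathcal B(t)$.
>
> 1. Divide the roots into $O(\log^2n)$ classes of separated clusters (B.1).
> 2. Give each small cluster the form of Theorem 1(a).
> 3. For each dense cluster, build the delay network (B.3), choose $q$ (B.4) and close the loop (B.5).
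> 4. Join the clusters of each class in parallel, and the classes in series (A.2).
> 5. Solve (1) and return $\mathcal B$.
>
> **Note:** Steps 1–4 depend only on $p$.

## 7 RELEVANT EXAMPLES

The values below are exact; we report no numerical experiments.

### 7.1 SECOND-ORDER EQUATIONS

Take $H=1/p$. For $p=(s+\varepsilon)^2+1$, the factored form has $\Gamma=\varepsilon^{-2}$, whereas $\|g\|_1\le\varepsilon^{-1}$. For $p=(s+1)(s+1+\varepsilon)$, the Jordan form has overestimation $(2+\varepsilon)/\varepsilon$. Neither construction has a guarantee depending only on $n$.

### 7.2 REPEATED DAMPED OSCILLATOR

For $p=(s^2+2s+2)^{n/2}$ and $H=1/p$, the factored form has $\Gamma=1$. Appendix A.3 shows that no triangular form does better. The true constant is at most $2n\,2^{-n/2}$, so at $n=40$ every triangular form overestimates by more than $13{,}000$.

## 8 CONCLUSION AND FUTURE WORK

Taking absolute values costs $3^{n+O(\log n)}$ in the best triangular coordinates in the worst case, and at most a quasi-polynomial factor in the best general coordinates.

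Theorem 2 is asymptotic. We have not optimized its constants, and the construction is not intended for small orders. We do not know whether a polynomial bound holds. For systems, the theorem applies to one residual component at a time. Whether one basis can serve all components remains open.

## References

- A.-R. Baias and D. Popa. On the best Ulam constant of the linear differential operator with constant coefficients. arXiv:2109.06833, 2021.
- L. Bako and V. Andrieu. On the tightest interval-valued state estimator for linear systems. arXiv:1805.04182, 2018.
- J. Banks, A. Kulkarni, S. Mukherjee and N. Srivastava. Gaussian regularization of the pseudospectrum and Davies' conjecture. *Comm. Pure Appl. Math.*, 2021.
- J. Boutarfass, I. El-Fassi and L. Oukhtite. The best Ulam constant of the n-th order linear differential operator with constant coefficients. arXiv:2610.21122, 2026.
- S. Boyd and J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems Control Lett.*, 1987.
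- D. N. Clark. One dimensional perturbations of restricted shifts. *J. Analyse Math.*, 1972.
- E. B. Davies. Approximate diagonalization. *SIAM J. Matrix Anal. Appl.*, 2007.
- H. Haimovich and M. M. Seron. Componentwise ultimate bound and invariant set computation for switched linear systems. *Automatica*, 2010.
- B. Hillebrecht and B. Unger. Certified machine learning: a posteriori error estimation for physics-informed neural networks. *IJCNN*, 2022.
- I. Huseynov, A. Ahmadova and A. Bashirov. Reliable error estimation for PINNs: lower and upper a posteriori bounds. arXiv:2606.12050, 2026.
- E. Kofman, H. Haimovich and M. M. Seron. A systematic method to obtain ultimate bounds for perturbed systems. *Int. J. Control*, 2007.
- S. Liu, X. Huang and P. Protopapas. Residual-based error bound for physics-informed neural networks. *UAI*, 2023. arXiv:2306.03786.
- F. Mazenc and O. Bernard. Interval observers for linear time-invariant systems with disturbances. *Automatica*, 2011.
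- Z. Sun, B. D. O. Anderson and W. Chen. A note on real similarity to a diagonal dominant matrix. arXiv:2302.11678, 2023.

## A PROOF OF PROPOSITIONS IN SECTION 5

Write $x(z)=-\operatorname{Re}z$ for the *depth* of $z$, and put $\tilde p(z)=\prod_j(z+\bar\lambda_j)$.

We say that $p$ *admits* $\kappa$ if it has a form and a vector $\bar{\mathbf y}\ge0$ with
$$\widehat A\bar{\mathbf y}+|b|\le0,\qquad |c_H|\bar{\mathbf y}\le\kappa\|H\|_\infty\quad\text{for all }H\in\mathcal R_p.\tag3$$
Then $\Gamma\le\kappa\|H\|_\infty$, because
$$\int_0^Te^{t\widehat A}|b|\,\mathrm dt\le\bar{\mathbf y}-e^{T\widehat A}\bar{\mathbf y}\le\bar{\mathbf y}.$$
The property is preserved by the change of roots $\lambda\mapsto\rho\lambda+i\omega$, where $\rho>0$ and $\omega\in\mathbb R$: replace $(A,b)$ by $(\rho A+i\omega I,\rho b)$. Every linear polynomial admits $1$.

### A.1 THE HANKEL INEQUALITY

**Proposition A.1.** Let $F$ be rational and vanish at infinity, with no imaginary poles and at most $n$ poles in the left half-plane. Let $F^+$ be the sum of its principal parts there, and let $g$ be the inverse Laplace transform of $F^+$. Then $\|F^+\|_\infty\le\|g\|_1\le2n\|F\|_\infty$.

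**Proof.** The first inequality is immediate. The operator on $L^2(0,\infty)$ with kernel $g(t+t')$ has rank at most $n$. Up to reflection it is a compression of the Fourier multiplier $F$, so its norm is at most $\|F\|_\infty$. Its singular value decomposition reads
$$g(t+t')=\sum_{j\le n}\sigma_j\phi_j(t)\psi_j(t'),$$
with continuous functions of unit $L^2$ norm. Setting $t=t'$ and using Cauchy–Schwarz gives $\frac12\|g\|_1\le\sum\sigma_j\le n\|F\|_\infty$. ∎

### A.2 SERIES CONNECTION

**Proposition A.2.** If $p=p_1\cdots p_J$ has degree $n$ and $p_j$ admits $\kappa_j$, then $p$ admits
$$2n\Big(\prod_j(1+2\kappa_j)-1\Big).$$
Triangular forms of the factors give a triangular form of $p$.

**Proof.** Put $\Theta_j=\tilde p_j/p_j$, which has modulus $1$ on the imaginary axis. For $H\in\mathcal R_p$ define
$$F_j=\big(H/(\Theta_1\cdots\Theta_j)\big)^+,\qquad H_j=F_{j-1}-\Theta_jF_j .$$
Then $F_0=H$ and $F_J=0$. The function $H_j/\Theta_j$ has no poles in the left half-plane, so $H_j\in\mathcal R_{p_j}$. Telescoping and Proposition A.1 give
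$$H=\sum_jH_j\Theta_1\cdots\Theta_{j-1},\qquad\|H_j\|_\infty\le4n\|H\|_\infty.\tag4$$

Let $c_j$ represent $\Theta_j-1\in\mathcal R_{p_j}$ in the form of $p_j$. Then $|c_j|\bar{\mathbf y}_j\le2\kappa_j$. Drive the $j$th form by $r+\sum_{k<j}c_k\mathbf x_k$, whose transfer function is $\Theta_1\cdots\Theta_{j-1}$. By (4), the result is a form of $p$.

The vector with blocks $\bar{\mathbf y}_j\prod_{k<j}(1+|c_k|\bar{\mathbf y}_k)$ satisfies the first condition in (3). The second holds with the constant $4n\sum_j\kappa_j\prod_{k<j}(1+2\kappa_k)$, which is the stated one. ∎

### A.3 PROOF OF THEOREM 1

Part (a) is Proposition A.2 with linear factors.

In a triangular form, the diagonal of $A$ consists of the roots. Expand $(sI-A)^{-1}$ and $(-\widehat A)^{-1}$ in their finite Neumann series about the diagonal. Termwise comparison gives
$$|H(s)|\le\Gamma\quad\text{whenever }|s-\lambda_j|\ge x(\lambda_j)\text{ for all }j .$$
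For (b), take $s=-2$. Then $\Gamma\ge3^n-1$, while $\|H\|_\infty\le2$. For (c), take $s=-1$. Then $\Gamma\ge1$, while $|(iy)^2+2iy+2|^2=4+y^4$ gives $\|H\|_\infty=2^{-n/2}$. Apply (2) in both cases. ∎

## B PROOF OF PROPOSITIONS IN SECTION 6

Set
$$m=2\lceil C_*\log n\rceil,\qquad M=m^6,\qquad K=m^8 .$$
The letters $C,c$ denote positive absolute constants, independent of $C_*$. We fix $C_*$ last, so large that $m$ exceeds every constant required below and every power $n^C$ that occurs is at most $2^{m/2}$.

For the polynomial $p$ under discussion, let $B=p/\tilde p$ and $U=-\log|B|$. In the left half-plane,
$$\sum_\lambda\frac{2x(z)x(\lambda)}{|z+\bar\lambda|^2}\le U(z)=\frac12\sum_\lambda\log\Big(1+\frac{4x(z)x(\lambda)}{|z-\lambda|^2}\Big)\le\sum_\lambda\frac{2x(z)x(\lambda)}{|z-\lambda|^2}.\tag5$$
Roots are counted with multiplicity. The maximum principle applied to $HB$ gives
$$|H(z)B(z)|\le\|H\|_\infty\qquad(H\in\mathcal R_p,\ x(z)\ge0).\tag6$$

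A *dense cluster* is a polynomial of degree $n_0\le n$ with the following properties for some $L\ge2$:

- its roots satisfy $1\le x(\lambda)<2$ and $0\le\operatorname{Im}\lambda<L$;
- $KL/2\le n_0<KL$;
- for each root $\lambda$ and each $a\ge1$, at least $K\min(a,L)/2$ roots have imaginary part within $a$ of $\operatorname{Im}\lambda$.

**Proposition B.1.** Every dense cluster admits $e^{3M}$.

We first deduce Theorem 2. Sections B.2–B.5 then prove the proposition.

### B.1 PROOF OF THEOREM 2

**Clusters.** Divide the roots into layers $2^h\le x(\lambda)<2^{h+1}$, $h\in\mathbb Z$. Treat each layer separately, rescaled by $2^{-h}$.

Run through $L=1,2,4,\dots$. At stage $L$, consider the unassigned roots with imaginary part in $[jL,(j+1)L)$. If there are fewer than $KL$ of them, assign them to one cluster. The process ends once $KL>n$, so $L\le n$ throughout.

A cluster with $L=1$ has fewer than $K$ roots, and admits $e^{CK}$ by Proposition A.2.

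Consider a nonempty cluster with $L\ge2$. Each dyadic subinterval of length $1\le L'<L$ that contains one of its roots held at least $KL'$ unassigned roots at stage $L'$. Later stages remove such a group all at once, so these roots all belong to the cluster. Taking $L'$ to be the largest power of two not exceeding $\min(a,L/2)$ shows that the cluster is dense after translation. Hence every cluster admits $e^{CK}$.

**Classes.** Group the clusters by the value of $L$, the parity of $j$, and the residue of $h$ modulo $\lceil3\log_2n\rceil+2$. There are $O(\log^2n)$ classes.

Let $p$ now be the polynomial of one class. Normalize one of its clusters so that $h=j=0$. The rectangle
$$1/n\le x(z)\le3L,\qquad -L/2\le\operatorname{Im}z\le3L/2$$
contains exactly the roots of that cluster. We claim that $U\le CK$ on its boundary. Use the upper bound in (5).

- On the side $x(z)=1/n$, roots of the same layer contribute at most $16$.
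- On the other sides, the cluster with index $j$ in the same layer contributes at most $CK/(1+|j|)^2$.
- Roots in other layers have depth at most $n^{-3}/2$ or at least $4n^3$. Each contributes at most $C/n^2$.

This proves the claim. By (6) and Cauchy's formula on the rectangle, the sum of the principal parts of $H$ at this cluster has norm at most $Cn^2e^{CK}\|H\|_\infty$.

Now take the direct sum of the cluster forms, all driven by the same input. It shows that the class admits $e^{CK}$. Proposition A.2 joins the classes and gives the constant $\exp(CK\log^2n)$, which is $\exp(O(\log^{10}n))$. ∎

### B.2 GEOMETRY OF A DENSE CLUSTER

Fix a dense cluster $p$. Since $K\le n_0\le n$, fixed powers of $m$ can be absorbed into $n^C$. Put
$$\sigma=\sum_\lambda x(\lambda),\qquad D=\frac{3\sigma}{2M},$$
$$\Omega=\{z:x(z)>0,\ U(z)\ge M-1\},\qquad\Omega'=\{z:x(z)\ge1/n,\ |z|\le4D\}.$$
Then $\frac34m^2L\le D\le3KL/M$ and $D\le n$.

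By (5), $U\le16$ when $x(z)\le1/n$. Also, for a suitable absolute $C_1$ and $|z|\ge C_1L$,
$$0.95\,\frac{2\sigma x(z)}{|z|^2}\le U(z)\le1.05\,\frac{2\sigma x(z)}{|z|^2}.\tag7$$
Consequently
$$x(z)>1/n,\quad|z|<2D,\quad|z|^2\le1.6Dx(z)+C_1^2L^2\qquad(z\in\Omega),\tag8$$
and $U\le M/2$ on $\partial\Omega'$.

For integers $k\ge0$ set
$$\rho_k=2^{-k}D/m^3,\qquad\tau_k=8/\rho_k,\qquad a_k=32m^2\rho_k .$$
Define
$$G(z)=(1+z/D)^{40m^3}e^{-\tau_0z}.$$
On $\Omega$, (8) gives $|1+z/D|^2\le\exp(-0.4x(z)/D+C/m^4)$. Since $\tau_0=8m^3/D$, we obtain
$$|G|\le2,\qquad|1+z/D|^l\le2\quad(0\le l\le40m^3)\qquad\text{on }\Omega.\tag9$$
On $\Omega'$ these functions are bounded by $e^{Cm^3}$.

We write $f_1\approx f_2$ when $|f_1-f_2|\le n^C2^{-m}$ on $\Omega$.

### B.3 THE DELAY NETWORK

**Frequency bands.** Let $\beta$ be the $m$-fold convolution of the indicator of $[-\frac12,\frac12]$, and put $\beta_{kj}(y)=\beta(y/\rho_k-j)$ for $j\in\mathbb Z$. These nonnegative functions are supported in $|y-j\rho_k|\le m\rho_k/2$. With $\operatorname{sinc}t=\sin t/t$, they satisfy
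$$\sum_j\beta_{kj}=1,\qquad\Big|\int\beta_{kj}(y)e^{ity}\,\mathrm dy\Big|=\rho_k|\operatorname{sinc}(\rho_kt/2)|^m,\tag{10}$$
$$\beta_{kj}=2^{1-m}\sum_{l=0}^m\binom ml\beta_{k+1,\,2j+l-m/2}.\tag{11}$$

For a compactly supported integrable $\phi$, put $\check\phi(t)=\frac1{2\pi}\int\phi(y)e^{-ity}\mathrm dy$. For $x(z)>0$ define
$$\mathcal P\phi(z)=\frac1{2\pi}\int\frac{\phi(y)}{iy-z}\,\mathrm dy=\int_0^\infty\check\phi(t)e^{tz}\,\mathrm dt .$$
Then
$$|\mathcal P\phi(z)|\le\frac{\|\phi\|_1}{2\pi x(z)},\qquad z\mathcal P\phi=\mathcal P[iy\phi]-\check\phi(0).\tag{12}$$

Let $\phi_{kj}=\beta_{kj}e^{i\tau_ky}$. By (10),
$$\int_{-\infty}^0|\check\phi_{kj}|\le\frac1\pi\int_4^\infty t^{-m}\mathrm dt\le4^{-m}.$$
Thus $\mathcal P\phi_{kj}$ is bounded, continuous up to the imaginary axis, and within $4^{-m}$ of $\phi_{kj}$ there.

An interval of the axis has harmonic measure at least $1/2$ inside the half-disc having it as diameter, and at most $1/2$ outside. Call $(k,j)$ *active* if the disc $|z-ij\rho_k|<m\rho_k/2$ meets $\Omega$. The two-constants theorem gives
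$$\mathcal P\phi_{kj}\approx0\quad\text{if }(k,j)\text{ is inactive}.\tag{13}$$
Since $\sum_{|j|\le m^4}\beta_{0j}=1$ on $[-2D,2D]$, the same theorem gives
$$e^{\tau_0z}\approx\sum_{|j|\le m^4}\mathcal P\phi_{0j}.\tag{14}$$
By (8), active pairs have $m\rho_k/2>1/n$. Hence they have $k\le C\log n$, and there are at most $n^C$ of them.

**Approximating a delay.** For an active pair put
$$d_{kj}=-a_k+ij\rho_k,\qquad W_{kj}(y)=\frac{a_k}{iy-d_{kj}}.$$

**Proposition B.2.** There are coefficients with $\sum|c_l|\le8$ such that
$$\Big|e^{-i\tau_ky}-\sum_{l=1}^{272m^2}c_lW_{kj}(y)^l\Big|\le8\cdot2^{-m}\qquad\text{on }\operatorname{supp}\beta_{kj}.$$

**Proof.** Put $P=16m$, $\xi=(y-j\rho_k)/a_k$ and $\theta=\log(1+i\xi)$. Then $W:=W_{kj}=e^{-\theta}$, $\tau_ka_k=P^2$, and $|\theta|\le|\xi|\le1/(4P)$. Up to a constant of modulus one, the target function is
$$e^{-iP^2\xi}=W^{P^2}\exp\big(-P^2(e^\theta-1-\theta)\big).$$

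Let $Z=\sinh(P\theta)=(W^{-P}-W^P)/2$. Then $|Z|<1/2$ and $\theta=P^{-1}\operatorname{arsinh}Z$. The absolute values of the Taylor coefficients of $\operatorname{arsinh}$ sum to $\pi/2$. The last exponential is therefore a power series in $Z$ with absolute coefficient sum at most
$$\exp\Big(P^2\big(e^{\pi/(2P)}-1-\tfrac{\pi}{2P}\big)\Big)\le e^2<8 .$$
Truncate it at degree $m$, with error at most $8\cdot2^{-m}$. Each $Z^l$ is a Laurent polynomial in $W$ with absolute coefficient sum $1$. After multiplication by $W^{P^2}$, all exponents lie between $240m^2$ and $272m^2$. ∎

**Vertices.** Each vertex $\nu$ carries a point $d^0_\nu$ and a function $h_\nu$ analytic in the left half-plane. There are two kinds.

- *Stem vertices* $(l)$, for $0\le l<40m^3$, have $d^0_\nu=-D$ and $h_\nu=(1+z/D)^l$.
- *Chain vertices* $(k,j,l)$, for $(k,j)$ active and $1\le l\le272m^2$, have $d^0_\nu=d_{kj}$ and $h_\nu=G\,\mathcal P[W_{kj}^l\beta_{kj}e^{2i\tau_ky}]$.

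There are $N\le n^C$ vertices. They satisfy $x(d_\nu^0)\ge1/n$ and $|d_\nu^0|\le Cn$. By (9) and (12),
$$|h_\nu|\le n^C\ \text{ on }\Omega,\qquad|h_\nu|\le e^{Cm^3}\ \text{ on }\Omega'.\tag{15}$$

**Proposition B.3.** There is an $N\times N$ matrix $E$ with
$$\frac{z-d^0_\nu}{x(d^0_\nu)}\,h_\nu\approx\sum_\mu h_\mu E_{\mu\nu}\qquad\text{for every }\nu.\tag{16}$$
Its graph, with an edge $\nu\to\mu$ when $E_{\mu\nu}\ne0$, is acyclic and has paths of length at most $Cm^3$. The entries of $(I-|E|)^{-1}$ are at most $n^C$.

**Proof.** For an active pair, Proposition B.2 and (12) give
$$G\,\mathcal P\phi_{kj}\approx\sum_lc_lh_{(k,j,l)},\qquad\sum|c_l|\le8.\tag{17}$$
For an inactive pair, (13) gives the same relation with an empty sum.

At a stem vertex, the left side of (16) is the next stem function. At the last stem vertex it is $Ge^{\tau_0z}$, which we expand by (14) and (17).

At a chain vertex, (12) shows that the left side equals
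$$G\,\mathcal P[W_{kj}^{l-1}\beta_{kj}e^{2i\tau_ky}]-\frac{G}{2\pi a_k}\int W_{kj}^l\beta_{kj}e^{2i\tau_ky}\,\mathrm dy.\tag{18}$$
To bound the integral, write $W_{kj}^l=\mathbb E\,e^{-i(y-j\rho_k)X}$, where $X$ is a sum of $l$ independent exponential variables of rate $a_k$. Markov's inequality for $e^{a_kX/4}$ gives
$$\Pr(X>3\tau_k/2)\le(4/3)^{272m^2}e^{-96m^2}\le e^{-m^2}.$$
On the complementary event, $\rho_k(2\tau_k-X)/2\ge2$. By (10), the integral has modulus at most $\rho_k(2^{-m}+e^{-m^2})$. So the second term of (18) is $\approx0$.

For $l\ge2$, the first term of (18) is $h_{(k,j,l-1)}$. For $l=1$, we use $2\tau_k=\tau_{k+1}$ and expand it by (11) and (17) into functions of level $k+1$. These relations define $E$.

Edges run along the stem, along a chain, or into the next level. This gives acyclicity and the bound on path length. The column sums of $|E|$ equal $1$ inside the stem and the chains. They are at most $8(2m^4+1)$ at the end of the stem and at most $16$ at the end of a chain. A path crosses at most $C\log n$ levels, so the finite Neumann series of $(I-|E|)^{-1}$ is bounded by $n^C$. ∎

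**Proposition B.4.** We have $U\ge1.2M$ within distance $2^{1-m}$ of every $d_\nu^0$.

**Proof.** Near $-D$ this follows from (7). Let $(k,j)$ be active, and put $a=a_k$ and $\omega=j\rho_k$. For $z'$ within $2^{1-m}$ of $d_{kj}$, (5) gives
$$U(z')\ge c\sum_\lambda\frac{a}{(a+|\lambda-i\omega|)^2}.$$

Suppose first that $|\lambda-i\omega|\ge a$ for all roots. Choose $z\in\Omega$ with $|z-i\omega|<a/(64m)$. Then
$$M-1\le U(z)\le\frac{Ca}m\sum_\lambda|\lambda-i\omega|^{-2},$$
so $U(z')\ge cmM$.

Otherwise some root lies within $a$ of $i\omega$, and therefore $a\ge1$. By density, at least $K\min(a,L)/2$ roots lie within $4a$ of $i\omega$. Since $a\le32D/m\le96KL/(mM)$, we again obtain $U(z')\ge cK\min(1,L/a)\ge cmM$. ∎

### B.4 MOVING THE ROOTS

Choose points $\zeta_\nu$ within $2^{-m}$ of $d_\nu^0$, at mutual distances at least $4^{-m}$. A greedy choice works because $N<4^m$. The discs $O_\nu=\{|z-\zeta_\nu|<8^{-m}\}$ have disjoint closures. Put
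$$R(z)=\prod_\nu\frac{z-\zeta_\nu}{z+\bar\zeta_\nu}.$$
We claim that
$$|R(z)|\ge e^{-Cm^5}\qquad\text{if }x(z)\ge0\text{ and }z\notin\textstyle\bigcup O_\nu.\tag{19}$$

Each factor contributes at most $Cm$ to $-\log|R(z)|$. The stem therefore contributes at most $Cm^4$.

Level $k$ has at most $Cm^4$ points in each horizontal strip of height $a_k$. Points within $a_k/2$ of $z$ occur for at most three levels, so together they contribute at most $Cm^5$. By (5), each other point $\zeta$ of level $k$ contributes at most $Cx(z)a_k/|z+\bar\zeta|^2$. Summing over strips gives at most $Cm^4$ per level. There are at most $C\log n$ levels, which proves (19).

Write $R=1+\sum_\nu R_\nu/(z+\bar\zeta_\nu)$. The identity $R(-\bar z)=1/\overline{R(z)}$, together with (19) on $\partial O_\nu$, gives $|R_\nu|\le e^{Cm^5}$. Define
$$S(z)=1+\sum_\nu R_\nu\,\frac{1-\overline{B(\zeta_\nu)}\,B(z)}{z+\bar\zeta_\nu}.$$
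The polynomial $\tilde p-\overline{B(\zeta_\nu)}\,p$ vanishes at $-\bar\zeta_\nu$. Hence $\tilde pS$ is a monic polynomial of degree $n_0$. By Proposition B.4, in the closed left half-plane,
$$|S-R|\le e^{-1.1M},\qquad|S|\le2.\tag{20}$$

For $|\delta|=e^{-M}$, put
$$q=\frac{p-\delta\tilde pS}{1-\delta},\qquad\Lambda=1-\frac pq=\frac{\delta(B-S)}{B-\delta S}.$$
The polynomial $q$ is monic of degree $n_0$, and $\Lambda\in\mathcal R_q$. For $F\in\mathcal R_q$ and a simple root $w$ of $q$, write $F_w$ for the residue of $F$ at $w$.

**Proposition B.5.** For some $\delta$, all roots of $q$ are simple and lie in $\Omega$. Each $O_\nu$ contains exactly one root $d_\nu$. Denote the remaining roots by $w$. Then
$$|\Lambda_{d_\nu}|\le2e^{-M/10},\qquad\sum_w|\Lambda_w|\le n^C,\qquad|\Lambda|\le6e^{-M/2}\ \text{ on }\partial\Omega'.\tag{21}$$
If $H\in\mathcal R_p$ and $\|H\|_\infty\le1$, every residue of $Hp/q$ has modulus at most $n^Ce^{2M}$.

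**Proof.** On the imaginary axis, $|B|=1>|\delta S|$. Deforming $\delta$ to zero shows that all roots of $q$ lie in the left half-plane. At a root, $|B|=|\delta S|\le2e^{-M}$, so the root lies in $\Omega$. The last estimate in (21) follows from $U\le M/2$ on $\partial\Omega'$.

On $\partial O_\nu$, Proposition B.4, (19) and (20) give
$$|(B-\delta S)+\delta R|\le e^{-1.2M}+e^{-2.1M}\le\tfrac12|\delta R| .$$
By Rouché's theorem, $O_\nu$ contains exactly one root of $q$. Moreover $|B-\delta S|\ge e^{-1.1M}$ on $\partial O_\nu$. Integrate $p/q=(1-\delta)B/(B-\delta S)$ over this circle to get the first estimate in (21). By (6), the same integral bounds the residue of $Hp/q$ at $d_\nu$ by $2e^{1.1M}$.

At any other root $w$, (19) and (20) give $|S(w)|\ge e^{-M}$. Thus $|B(w)|\ge e^{-2M}$, and $w$ solves $f(w)=\delta$, where $f=B/S$. For all but finitely many $\delta=e^{-M+i\vartheta}$ these roots are simple, and
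$$|\Lambda_w|=|1-\delta|\,\Big|\frac{\delta}{f'(w)}\Big|=|1-\delta|\,\Big|\frac{\mathrm dw}{\mathrm d\vartheta}\Big| .$$
Hence $\int_0^{2\pi}\sum_w|\Lambda_w|\,\mathrm d\vartheta$ is at most twice the length of the curve $|p|=e^{-M}|\tilde pS|$ inside $|z|<2D$. Every line meets this curve in at most $2n_0$ points. By Crofton's formula, the length is at most $Cn_0D$. Some $\vartheta$ therefore gives the second estimate in (21).

Finally, the residue of $Hp/q$ at $w$ is $-H(w)\Lambda_w$, and $|H(w)|\le e^{2M}$ by (6). ∎

### B.5 CLOSING THE LOOP

Fix this $q$. Put
$$\alpha_\nu=x(d_\nu),\qquad\Delta(z)=\operatorname{diag}\big((z-d_\nu)/\alpha_\nu\big).$$
Let $\gamma^0$ be the coordinate vector of the first stem vertex.

**Input weights.** The matrix $Y=\operatorname{diag}(d_\nu)+\operatorname{diag}(\alpha_\nu)E$ is triangular when the vertices are ordered along the graph. Its diagonal entries are at least $4^{-m}/2$ apart.

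Let $\mathbf v^\nu$ be its left eigenvector for $d_\nu$, normalized by $\mathbf v^\nu_\nu=1$. This vector is supported on $\nu$ and the ancestors of $\nu$. Back substitution along paths bounds its entries by $(n^C4^m)^{Cm^3}\le e^{Cm^4}$.

Taking ancestors first, choose $\gamma_\nu\in\{\gamma^0_\nu-2^{-m},\gamma^0_\nu+2^{-m}\}$ so that
$$|\mathbf v^\nu\operatorname{diag}(\alpha)\gamma|\ge\alpha_\nu2^{-m}.$$
One of the two choices works, since the resulting values differ by $2\alpha_\nu2^{-m}$. Define
$$\psi(s)=(\Delta(s)-E)^{-1}\gamma=(sI-Y)^{-1}\operatorname{diag}(\alpha)\gamma .$$
Applying $\mathbf v^\nu$ gives
$$\frac1{s-d_\nu}=\sum_\mu t_{\nu\mu}\psi_\mu(s),\qquad|t_{\nu\mu}|\le e^{Cm^4}.\tag{22}$$

**Remaining states.** Regard $h=(h_\nu)$ as a row, and put
$$\epsilon(z)=h(z)(\Delta(z)-E),\qquad\epsilon_*(z)=1-h(z)\gamma .$$
We have $|d_\nu-d_\nu^0|\le2^{1-m}$ and $h\gamma^0=1$. By (15) and (16), $\epsilon_*\approx0$ and every entry of $\epsilon$ is $\approx0$. For each remaining root $w$ of $q$, define
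$$\chi_w(s)=\frac{\epsilon(w)\psi(s)+\epsilon_*(w)}{s-w}=\frac1{s-w}-\sum_\mu\frac{h_\mu(w)}{\alpha_\mu}\psi_\mu(s).\tag{23}$$
The second equality is exact. It follows from $\Delta(w)-E=(\Delta(s)-E)-(s-w)\operatorname{diag}(1/\alpha)$.

By (22) and (23), the $n_0$ functions $\psi_\mu,\chi_w$ are a basis of $\mathcal R_q$. Explicitly, each $F\in\mathcal R_q$ equals
$$\sum_wF_w\chi_w+\sum_\mu\Big(\frac1{\alpha_\mu}\sum_wF_wh_\mu(w)+\sum_\nu F_{d_\nu}t_{\nu\mu}\Big)\psi_\mu.\tag{24}$$
They define a form $(A_0,b)$ of $q$. With input $\varphi$, and the same letters for the states, it reads
$$\psi'=Y\psi+\operatorname{diag}(\alpha)\gamma\,\varphi,\qquad\chi_w'=w\chi_w+\epsilon(w)\psi+\epsilon_*(w)\varphi .$$
The equation $\widehat{A_0}\bar{\mathbf y}+|b|=0$ has the nonnegative solution $\bar{\mathbf y}=(\bar\psi,\bar\chi)$ given by
$$\bar\psi=(I-|E|)^{-1}|\gamma|,\qquad\bar\chi_w=\frac{|\epsilon(w)|\bar\psi+|\epsilon_*(w)|}{x(w)}.$$
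Since $w\in\Omega$, Proposition B.3 and (8) give
$$\bar\psi_\mu\le n^C,\qquad\bar\chi_w\le n^C2^{-m}.\tag{25}$$

**The loop.** Let $c_\Lambda$ be the coefficient row of $\Lambda$ in (24). The residue theorem gives
$$\sum_w\Lambda_wh_\mu(w)=\frac1{2\pi i}\oint_{\partial\Omega'}\Lambda h_\mu\,\mathrm dz-\sum_\nu\Lambda_{d_\nu}h_\mu(d_\nu).$$
By (15), (21) and (22), each coefficient of $\psi_\mu$ in $\Lambda$ is therefore at most $e^{Cm^4-M/10}$. With (21) and (25), this yields
$$|c_\Lambda|\bar{\mathbf y}\le n^C2^{-m}+n^Ce^{Cm^4-M/10}\le\tfrac12.\tag{26}$$

Set $A=A_0+bc_\Lambda$. Then
$$(sI-A)^{-1}b=\frac{(sI-A_0)^{-1}b}{1-\Lambda(s)}=\frac{q(s)}{p(s)}\,(sI-A_0)^{-1}b,$$
so $(A,b)$ is a form of $p$. Since $\widehat A\le\widehat{A_0}+|b||c_\Lambda|$, inequality (26) gives
$$\widehat A\,(2\bar{\mathbf y})+|b|\le-2|b|+|b|+|b|=0 .$$

Finally, let $H\in\mathcal R_p$ with $\|H\|_\infty\le1$. Its row $c_H$ in this form is the row of $F=Hp/q$ in (24). Proposition B.5, (15), (22) and (25) give
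$$|c_H|\,(2\bar{\mathbf y})\le e^{2M+Cm^4}\le e^{3M}.$$
Thus (3) holds with $\kappa=e^{3M}$. This proves Proposition B.1 and completes the proof of Theorem 2. ∎

### B.6 PROOF OF THEOREM 3

Write $n=2k+1$. Let $p$ have the roots $-\varepsilon+ij$ for $|j|\le k$, and take
$$g(t)=e^{-\varepsilon t}\sum_{|j|\le k}\Big(1-\frac{|j|}{k+1}\Big)e^{ijt}.$$
The sum is the Fejér kernel. It is nonnegative, has mean $1$, and equals $k+1$ at multiples of $2\pi$. Hence $\varepsilon\|g\|_1\to1$ as $\varepsilon\to0$.

Consider any form. Since $H$ has $n$ poles, no state can be deleted. Every index therefore lies on a path in the graph of $A$ from the support of $b$ to the support of $c_H$. If some $\operatorname{Re}A_{jj}\ge0$, that path gives $\Gamma=\infty$.

Otherwise all $\operatorname{Re}A_{jj}$ are negative. They sum to $-n\varepsilon$, so $\widehat A+n\varepsilon I\ge0$. Thus $e^{n\varepsilon t}|c_H|e^{t\widehat A}|b|$ is nondecreasing. Since $|c_H|e^{t\widehat A}|b|\ge g(t)$, integrating from each multiple of $2\pi$ to the next gives
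$$\Gamma\ge2\pi(k+1)e^{-2\pi n\varepsilon}\sum_{j\ge0}e^{-2\pi j\varepsilon}=(1+o(1))\,\frac{k+1}\varepsilon .$$
This bound is independent of the form, and $k+1>n/2$. A sufficiently small $\varepsilon$ proves the theorem. ∎
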